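\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\xr}{\bm{x}_{\mathrm{ref}}}
\newcommand{\At}{\bm{A}_{\bm{\theta}}}
\newcommand{\son}{\sigma_{\mathrm{on}}}
\newcommand{\Ld}{L_{\partial k}}
\newcommand{\ub}{\bar{\upsilon}}

\begin{document}

\title{A Short Proof of Vanishing Tracking Errors in Episodic Gaussian
Process-Based Learning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process model can cancel an unknown nonlinearity in a feedback
loop, and its posterior variance yields a computable bound for the tracking
error. Lederer, Umlauft and Hirche showed that, with high probability,
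episodic retraining brings this bound below any prescribed level after
logarithmically many episodes. Their proof passes through a uniform
prediction error bound and a comparison system. We show that their theorem
needs neither. Its hypotheses make the bound contract for every realization
of the data, so the algorithm terminates surely, and one episode earlier
than stated. In their regression model and with their constants, the
validity of the computed bound follows from one scalar inequality for the
largest tracking error. The accompanying guarantees on data density and
sampling time follow by averaging nearby measurements.
\end{abstract}

\begin{IEEEkeywords}
Gaussian processes, episodic learning, tracking control, small-gain
arguments.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} part of a plant is unknown, a controller can
compensate it with a model learned from measurements. Gaussian process (GP)
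regression \cite{RW} is attractive for this task because each prediction
comes with a variance. A union bound on a finite grid converts this variance
into a prediction error bound \cite{Srinivas}, which Lipschitz continuity
extends to a compact domain \cite{LUH19}.

The dependence of the variance on the data is also well studied. In kriging,
it is characterized as the least mean square error of a linear predictor
\cite{Stein,VVW}. It is small wherever many samples lie nearby
\cite{SJ,LUHvar}, and its square root is Lipschitz continuous with a
constant that does not depend on the data \cite[App.~G]{Curi}.

Lederer, Umlauft and Hirche \cite{LUH} turned such results into a design
method, in which each run of the controller supplies the data for a more
accurate one. Their main theorem \cite[Thm.~6]{LUH} bounds the number of
episodes needed for a prescribed accuracy.\footnote{All statement numbers
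and comparisons refer to the arXiv version of \cite{LUH}.} It is deduced
from a constant tracking error bound (Prop.~2). That bound is obtained by
integrating a comparison system (Thm.~4), which is driven by a uniform
prediction error bound (Thm.~1) and relies on the continuity result of
\cite{Curi} (Cor.~1). Two companion results, on the data density (Thm.~5)
and the sampling time (Prop.~3), additionally use Gershgorin's theorem and
the monotonicity of the variance in the data set. We know of no other proof
of the main theorem, and it is natural to ask how much of this chain it
requires.

\subsection{Contribution and Structure}

We give a short, self-contained proof of \cite[Thm.~6]{LUH} for the same
algorithm, hypotheses and constants. The proof separates two questions.
Termination, which is what the theorem asserts, concerns only numbers that
the algorithm computes. It follows from one chain of inequalities, with no
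probability and no analysis of the dynamics. Whether these numbers bound
the actual error is a second question, and only there does the probability
in \cite{LUH} arise. We answer it, in the regression model of \cite{LUH},
by bounding the largest error in terms of itself. No comparison system is
constructed, and the prediction error is estimated only along the
trajectory.

The individual tools are not new. The grid is that of
\cite{Srinivas,LUH19}, the self-bounding step is the small-gain argument
\cite{Zames}, and the variance is handled through its kriging
characterization. Our contribution is the shorter route through them.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:var}
treats the posterior standard deviation. Section~\ref{sec:control} proves
the main theorem and the companion results. An example in
Section~\ref{sec:example} shows the role of the regression model, and
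Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

Bold letters stand for vectors and matrices, and $\|\cdot\|$ is the
Euclidean norm or the matrix norm it induces. For a random variable $Z$, we
put $\|Z\|_{L^2}=(E[Z^2])^{1/2}$. The largest real part of an eigenvalue of
$\bm{A}$ is $\lambda_{\max}(\bm{A})$, and a finite set $\mathbb{S}$ has
$|\mathbb{S}|$ elements.

\section{Preliminaries and Problem Setting}\label{sec:setting}

We recall the regression formulas in Section~\ref{sub:gp}, and the control
problem and algorithm of \cite{LUH} in Section~\ref{sub:problem}.

\subsection{Gaussian Process Regression}\label{sub:gp}

Let $k(\x-\x')$ be a stationary kernel on $\mathbb{R}^d$ with
$k_0=k(\bm{0})>0$. The data are $N$ inputs $\x^{(j)}$ and targets
$y^{(j)}=f(\x^{(j)})+\epsilon^{(j)}$, measured with independent
$\mathcal{N}(0,\son^2)$ noise, $\son>0$. They define the model
\begin{align}
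\mu(\x)&=\bm{k}^T(\x)(\bm{K}+\son^2\bm{I}_N)^{-1}\bm{y},\label{eq:mean}\\
\sigma^2(\x)&=k_0-\bm{k}^T(\x)(\bm{K}+\son^2\bm{I}_N)^{-1}\bm{k}(\x),
\label{eq:var}
\end{align}
where $\bm{K}$, $\bm{k}(\x)$ and $\bm{y}$ have the entries
$k(\x^{(j)}-\x^{(l)})$, $k(\x-\x^{(j)})$ and $y^{(j)}$. Without data,
$\mu=0$ and $\sigma^2=k_0$.

Let $d_k(\bm{h})=\sqrt{2k_0-2k(\bm{h})}$. In \cite{LUH}, the constant
$L_\sigma$ bounds $\|\nabla d_k\|$, and $\Ld>0$ is a Lipschitz constant of
$\nabla k$. Since $d_k(\bm{0})=0$ and $\nabla k(\bm{0})=\bm{0}$,
integration along a segment gives
\begin{equation}\label{eq:metric}
d_k(\bm{h})\le L_\sigma\|\bm{h}\|,\qquad
d_k(\bm{h})\le\sqrt{\Ld}\,\|\bm{h}\|.
\end{equation}
We use nothing else about these constants.

\subsection{Problem Formulation}\label{sub:problem}

The plant $\dot{\x}=\bm{A}\x+\bm{b}(u+f(\x))$, $\bm{b}\ne\bm{0}$, and the
reference $\dot{\x}_{\mathrm{ref}}=\bm{A}\xr+\bm{b}r_{\mathrm{ref}}$ evolve
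in a compact set $\mathbb{X}\subset\mathbb{R}^d$. With $\bm{e}=\x-\xr$, the
controller
\begin{equation}\label{eq:ctrl}
u=-\bm{\theta}^T\bm{e}+r_{\mathrm{ref}}-\mu(\x)
\end{equation}
produces the error dynamics
\begin{equation}\label{eq:err}
\dot{\bm{e}}=\At\bm{e}+\bm{b}\,(f(\x)-\mu(\x)),\qquad
\At=\bm{A}-\bm{b}\bm{\theta}^T.
\end{equation}
Every run starts from $\bm{e}(0)=\bm{0}$. Of \cite[Assumption~1]{LUH}, we
need only the following consequence.

\begin{assumption}\label{as:diag}
There is a diagonalization $\At=\bm{U}\bm{\Lambda}\bm{U}^{-1}$.
\end{assumption}

This assumption is in force throughout. For $\lambda=-\lambda_{\max}(\At)$
and $\zeta=\|\bm{U}\|\|\bm{U}^{-1}\bm{b}\|$, it gives
\begin{equation}\label{eq:decay}
\|\mathrm{e}^{\At t}\bm{b}\|\le\zeta\mathrm{e}^{-\lambda t},\qquad t\ge0.
\end{equation}

\subsubsection{The Computed Bound}
Fix $\delta\in(0,1)$. For $\tau>0$, let $\mathbb{X}_\tau$ be a smallest set
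that has a point within distance $\tau$ of each point of $\mathbb{X}$. Let
$L_f$ and $L_\mu$ be Lipschitz constants of $f$ and $\mu$ on
$\mathbb{X}\cup\mathbb{X}_\tau$,\footnote{As in \cite[Thm.~6]{LUH}, $L_f$
is taken as given. If it is valid only with probability $1-\delta_L$, then
$\delta_L$ must be subtracted once from the probability of each tracking
guarantee.} and put
\begin{equation*}
\beta=2\log\frac{|\mathbb{X}_\tau|}{\delta},\qquad
\gamma=\big(L_f+L_\mu+\sqrt{\beta}L_\sigma\big)\tau.
\end{equation*}
For a time interval $\mathbb{T}$ starting at $0$, let
$s=\sup_{t\in\mathbb{T}}\sigma(\xr(t))$. If
$\lambda>L_\sigma\zeta\sqrt{\beta}$, the tracking error bound of \cite{LUH}
is the number
\begin{equation}\label{eq:ub}
\ub=\frac{\kappa}{2}\Big(s+\frac{\gamma}{\sqrt{\beta}}\Big),\qquad
\kappa=\frac{2\zeta\sqrt{\beta}}{\lambda-L_\sigma\zeta\sqrt{\beta}}.
\end{equation}

\subsubsection{The Episodic Algorithm}
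Given an accuracy $\bar{e}>0$, a rate $\xi\in(0,1)$ and an episode length
$T_p$, Algorithm~\ref{alg} restates \cite[Alg.~1]{LUH}. We write $s_i$ and
$\ub_i$ for the values after $i$ episodes, and omit this index on the other
parameters, which may also change. The grid constant, the gain and the
sampling time used for $\ub_i$ are required to satisfy
\begin{align}
\gamma&\le\sqrt{\beta}\,s_i, &&i\ge0,\label{eq:Ctau}\\
\lambda&\ge\big(L_\sigma+8\sqrt{\Ld}/\xi\big)\zeta\sqrt{\beta},
&&i\ge0,\label{eq:Cgain}\\
s_i^2&\le16\Ld\ub_{i-1}^2, &&i\ge1.\label{eq:CTs}
\end{align}
The first condition is part of \cite[Alg.~1]{LUH}, and the other two are
the hypotheses of \cite[Thm.~6]{LUH}. As in the proof given there,
\eqref{eq:Cgain} includes the initial gain, and the same supremum appears
in \eqref{eq:ub} and \eqref{eq:CTs}. Thus $\mathbb{T}=[0,T_p]$ in the
algorithm. If the reference visits no new states after $T_p$, we may
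equally take $\mathbb{T}=[0,\infty)$.

\begin{algorithm}[t]
\small\DontPrintSemicolon
set $i=0$, $\mu=0$, $\sigma^2=k_0$, and evaluate $\ub_0$ by \eqref{eq:ub}\;
\While{$\ub_i>\bar{e}$}{
increase $i$ by one and apply \eqref{eq:ctrl} on $[0,T_p]$\;
select $T_s$, $\tau$ and $\bm{\theta}$ subject to
\eqref{eq:Ctau}--\eqref{eq:CTs}, where the new model is formed from the
measurements at the times $0,T_s,2T_s,\ldots$ in $[0,T_p]$\;
evaluate $\ub_i$ by \eqref{eq:ub}\;
}
\caption{Episodic learning, after \cite{LUH}}\label{alg}
\end{algorithm}

\subsubsection{The Regression Model}
Probabilities refer to the following model.

\begin{assumption}\label{as:gp}
The prior of $f$ is $\mathcal{GP}(0,k)$, and
\eqref{eq:mean}--\eqref{eq:var} describe its posterior. That is, given that
a model is formed, and given its data and its grid, $f(\x)$ has the law
$\mathcal{N}(\mu(\x),\sigma^2(\x))$ for each $\x$.
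\end{assumption}

This is \cite[Assumption~2]{LUH} together with the posterior of
\cite[Sec.~II-A]{LUH}, which is applied there in every episode through
\cite[Thm.~1]{LUH}. We do not need it for termination, and we discuss it in
Section~\ref{sec:example}.

\section{Data Dependency of the Posterior Standard Deviation}\label{sec:var}

The posterior standard deviation is the distance from a point to a
subspace. The following lemma draws two conclusions from this. Only the
first enters the main theorem, while the second serves the companion
results.

\begin{lemma}\label{lem}
For arbitrary training inputs and all $\x,\z$,
\begin{equation}\label{eq:lip}
\sigma(\z)\le\sigma(\x)+L_\sigma\|\z-\x\|.
\end{equation}
Moreover, for every set $\mathbb{S}$ of $n\ge1$ sample indices,
\begin{equation}\label{eq:avg}
\sigma^2(\x)\le\Big(\frac1n\sum_{j\in\mathbb{S}}r_j\Big)^2+\frac{\son^2}{n},
\end{equation}
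where
\begin{equation}\label{eq:r}
r_j=\sqrt{k_0-\frac{k^2(\x-\x^{(j)})}{k_0}}\le\sqrt{\Ld}\,\|\x-\x^{(j)}\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Keep the inputs fixed. Take an auxiliary process $F\sim\mathcal{GP}(0,k)$,
and let $Y_j=F(\x^{(j)})+W_j$ with independent
$W_j\sim\mathcal{N}(0,\son^2)$. The quadratic function
\begin{equation*}
\|F(\x)-\bm{a}^T\bm{Y}\|_{L^2}^2
=k_0-2\bm{a}^T\bm{k}(\x)+\bm{a}^T(\bm{K}+\son^2\bm{I}_N)\bm{a}
\end{equation*}
of $\bm{a}\in\mathbb{R}^N$ has the minimum \eqref{eq:var}. Hence
$\sigma(\x)$ is the distance from $F(\x)$ to the span of the $Y_j$. As
$\|F(\z)-F(\x)\|_{L^2}=d_k(\z-\x)$, the triangle inequality and
\eqref{eq:metric} give \eqref{eq:lip}.

The projection of $F(\x)$ onto $F(\x^{(j)})$ has the coefficient
$c_j=k(\x-\x^{(j)})/k_0\in[-1,1]$ and leaves a residual of norm $r_j$. In
particular $r_j\le d_k(\x-\x^{(j)})$, which gives \eqref{eq:r}. Now predict
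$F(\x)$ by $\frac1n\sum_{j\in\mathbb{S}}c_jY_j$. The error is the average
of these residuals minus an independent noise term of variance at most
$\son^2/n$, which gives \eqref{eq:avg}.
\end{IEEEproof}

Since $F$ is auxiliary, the lemma holds however the inputs were generated.
Inequality \eqref{eq:lip} is the result of \cite[App.~G]{Curi}, and local
bounds of the type \eqref{eq:avg} appear in \cite{SJ,LUHvar}.

\section{Guarantees for the Learning Controller}\label{sec:control}

We show in Section~\ref{sub:track} that \eqref{eq:ub} bounds the actual
error. Section~\ref{sub:density} relates this bound to the data density,
and Section~\ref{sub:episodic} contains the main theorem.

\subsection{Probabilistic Tracking Error Bound}\label{sub:track}

The tracking error limits the model error that the state can encounter, and
the model error limits the tracking error. Closing this loop gives the
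following proposition.

\begin{proposition}\label{prop:track}
Consider the dynamics \eqref{eq:err} with
$\lambda>L_\sigma\zeta\sqrt{\beta}$. If
\begin{equation}\label{eq:grid}
|f(\z)-\mu(\z)|\le\sqrt{\beta}\,\sigma(\z)\qquad
\text{for all }\z\in\mathbb{X}_\tau,
\end{equation}
then $\|\bm{e}(t)\|\le\ub$ for all $t\in\mathbb{T}$. Under
Assumption~\ref{as:gp}, \eqref{eq:grid} fails with probability at most
$\delta$.
\end{proposition}
\begin{IEEEproof}
Fix $T\in\mathbb{T}$ and let $m=\max_{0\le t\le T}\|\bm{e}(t)\|<\infty$.
For $t\le T$, choose a grid point $\z$ within $\tau$ of $\x(t)$. It lies
within $m+\tau$ of $\xr(t)$, so \eqref{eq:grid} and \eqref{eq:lip} yield
\begin{align*}
|f(\x(t))-\mu(\x(t))|&\le\sqrt{\beta}\,\sigma(\z)+(L_f+L_\mu)\tau\\
&\le\sqrt{\beta}\,(s+L_\sigma m)+\gamma.
\end{align*}
Inserting this and \eqref{eq:decay} into
\begin{equation*}
\bm{e}(t)=\int_0^t\mathrm{e}^{\At(t-t')}\bm{b}\,
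\big(f(\x(t'))-\mu(\x(t'))\big)\,\mathrm{d}t'
\end{equation*}
gives
\begin{equation}\label{eq:loop}
\lambda m\le\zeta\big(\sqrt{\beta}\,(s+L_\sigma m)+\gamma\big),
\end{equation}
which rearranges to $m\le\ub$.

A standard normal variable exceeds $\sqrt{\beta}$ in absolute value with
probability at most $\mathrm{e}^{-\beta/2}=\delta/|\mathbb{X}_\tau|$.
Summing over the grid, conditionally on the data and the grid, proves the
last claim.
\end{IEEEproof}

The scalar inequality \eqref{eq:loop} replaces both the construction and
the integration of the comparison system in \cite{LUH}. It also justifies
the standing convention that the state remains in $\mathbb{X}$ whenever the
closed balls of radius $\ub$ around the reference lie in the interior of
$\mathbb{X}$. Indeed, taking for $T$ the first time at which the state
reaches the boundary would contradict $m\le\ub$.

\subsection{Dependency of the Bound on the Data Density}\label{sub:density}

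For a stationary kernel and $N\ge1$, the data density $\rho(\x)$ of
\cite{LUH} is the largest $\rho'>0$ for which at least $\rho'\son^2k_0$
samples satisfy $k_0^2-k^2(\x-\x^{(j)})\le1/\rho'$. Let
$\underline{\rho}=\inf_{t\in\mathbb{T}}\rho(\xr(t))$. Averaging over these
samples gives the following corollary.

\begin{corollary}\label{cor}
If $\lambda>L_\sigma\zeta\sqrt{\beta}$ and
$\beta\ge\gamma^2\underline{\rho}k_0/2$, then
\begin{equation*}
\ub\le\kappa\sqrt{2/(\underline{\rho}k_0)}.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Let $\mathbb{S}$ consist of the samples counted in the definition of
$\rho(\x)$. Then each $r_j^2$, and also $\son^2/n$, is at most
$1/(\rho(\x)k_0)$. Hence \eqref{eq:avg} gives
$s^2\le2/(\underline{\rho}k_0)$. By hypothesis $\gamma^2/\beta$ obeys the
same bound, and the claim follows from \eqref{eq:ub}.
\end{IEEEproof}

For constant $\kappa$, this is the rate
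$\ub\in\mathcal{O}(1/\sqrt{\underline{\rho}})$ of \cite[Thm.~5]{LUH}. No
eigenvalue of the kernel matrix has been estimated.

\subsection{Episodic Learning with Prescribed Accuracy}\label{sub:episodic}

We can now prove the main theorem. Its first part contains
\cite[Thm.~6]{LUH}, which asserts termination within $N_E$ episodes with
probability at least $1-N_E\delta$. Its second part is the tracking
guarantee from which that probability stems.

\begin{theorem}\label{thm}
Consider Algorithm~\ref{alg} with parameters satisfying
\eqref{eq:Ctau}--\eqref{eq:CTs}, and let
\begin{equation*}
N_E=\max\left\{1,\left\lceil
\frac{\log(4\bar{e}\sqrt{\Ld})-\log\sqrt{k_0}}{\log\xi}
\right\rceil\right\}.
\end{equation*}
\begin{enumerate}
\item For every $f$ and every realization of the noise, the algorithm
terminates after at most $N_E-1$ episodes.
\item Under Assumption~\ref{as:gp}, with probability at least
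$1-N_E\delta$, every controller it forms satisfies
$\|\bm{e}(t)\|\le\ub_i$ on $\mathbb{T}$. In particular, the final
controller achieves $\|\bm{e}(t)\|\le\bar{e}$ on $\mathbb{T}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:Cgain}, we have $0<\kappa\le\xi/(4\sqrt{\Ld})$. Applying
\eqref{eq:Ctau}, this bound, and \eqref{eq:CTs} to \eqref{eq:ub}, in that
order, gives
\begin{equation}\label{eq:chain}
\ub_i\le\kappa s_i\le\frac{\xi s_i}{4\sqrt{\Ld}}\le\xi\ub_{i-1}.
\end{equation}
The first two inequalities also hold for $i=0$, where $s_0=\sqrt{k_0}$.
Therefore $\ub_i\le\xi^{i+1}\sqrt{k_0}/(4\sqrt{\Ld})$, which is at most
$\bar{e}$ once $i+1\ge N_E$. This proves the first part.

Consequently, only models with the indices $0,\ldots,N_E-1$ can occur. Each
of them is formed and violates \eqref{eq:grid} with probability at most
$\delta$. Outside the union of these events,
Proposition~\ref{prop:track} gives the second part.
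\end{IEEEproof}

The maximum with $1$ only covers the case in which the formula of
\cite{LUH} is not positive and no episode is run. Note that
\eqref{eq:chain} is the entire proof of termination, and that it uses none
of the preceding results.

As in \cite{LUH}, the theorem takes \eqref{eq:CTs} as a hypothesis. The
following proposition shows that fast enough sampling meets it whenever the
previous controller has kept its bound.

\begin{proposition}\label{prop:Ts}
Suppose that $\|\bm{e}(t)\|\le\upsilon=\ub_{i-1}$ and
$\|\dot{\x}(t)\|\le V$ during episode $i$, where $\upsilon,V>0$. Then
\eqref{eq:CTs} holds if
\begin{equation}\label{eq:Ts}
T_s\le\min\left\{\frac{T_p}{n},\frac{4\upsilon}{(n+1)V}\right\},\qquad
n=\left\lceil\frac{\son^2}{7\Ld\upsilon^2}\right\rceil.
\end{equation}
\end{proposition}
\begin{IEEEproof}
There are at least $n$ sampling times. Fix $t\in[0,T_p]$, and let
$\mathbb{S}$ index the $n$ sampling times nearest to $t$. The $l$th nearest
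is within $lT_s$ of $t$. Hence the mean distance from these inputs to
$\xr(t)$ is at most $\upsilon+VT_s(n+1)/2\le3\upsilon$. By \eqref{eq:avg}
and \eqref{eq:r}, we get
$\sigma^2(\xr(t))\le9\Ld\upsilon^2+7\Ld\upsilon^2$.
\end{IEEEproof}

For fixed $V$ and $\upsilon\to0$, the threshold in \eqref{eq:Ts} is
asymptotic to $28\Ld\upsilon^3/(\son^2V)$. The corresponding constant in
\cite[Prop.~3]{LUH} is $16$. Condition \eqref{eq:Ts} also accounts for the
ends of the episode and for the rounding of the sample count.

\section{Analytical Example}\label{sec:example}

The second part of Theorem~\ref{thm} is false if one keeps the prior but
drops the posterior property in Assumption~\ref{as:gp}. To see this, let
$\dot{x}=u+f(x)$, $x_{\mathrm{ref}}=0$, $\mathbb{X}=[-1,1]$ and $k\equiv1$,
so that $f$ is a constant $c\sim\mathcal{N}(0,1)$. We may take
$L_f=L_\mu=L_\sigma=0$ and $\Ld=\tau=T_p=1$. Choose
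\begin{equation*}
\delta=\tfrac1{100},\quad\xi=\tfrac12,\quad\bar{e}=\tfrac1{32},\quad
\son^2=\tfrac2{15},\quad\theta=16\sqrt{\beta}.
\end{equation*}
Then \eqref{eq:Ctau} and \eqref{eq:Cgain} hold, $\ub_i=s_i/16$ and $N_E=3$.
The first episode stays in $\mathbb{X}$ if $|c|\le\theta$, which has
probability above $0.99$. Every $T_s\in(\frac12,1]$ gives two samples and
$s_1=\frac14$. Thus \eqref{eq:CTs} holds, and the algorithm stops with
$\ub_1=\frac1{64}$.

Now record measurements at time $0$ and at $J$ times in $(\frac12,1]$, and
select as $T_s$ the one of these $J$ times with the largest target. As
$J\to\infty$, the constant $\mu=\frac{15}{32}(y^{(1)}+y^{(2)})$ tends to
infinity in probability. The error of the final controller is
$(c-\mu)(1-\mathrm{e}^{-\theta t})/\theta$. Given $|c|\le\theta$, its
magnitude therefore exceeds $\bar{e}$ before time $1$ with probability
tending to one.

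Even without such a selection, Assumption~\ref{as:gp} is an idealization
for closed-loop data, because the states carry information about $f$. In
the example, $x(T_s)$ determines $c$. Neither \cite{LUH} nor this paper
derives the probability of \eqref{eq:grid} from the closed-loop sampling
mechanism. This limitation affects only the last sentence of
Proposition~\ref{prop:track} and the second part of Theorem~\ref{thm}. All
other results above, including termination, are deterministic.

\section{Conclusion}\label{sec:conclusion}

We have given a short proof of the episodic learning theorem of Lederer,
Umlauft and Hirche. Its hypotheses force a contraction of the computed
bound, so termination is certain and takes at most $N_E-1$ episodes. In
their regression model, one small-gain inequality shows that all the
computed bounds hold with probability at least $1-N_E\delta$. Averaging
nearby measurements then gives the dependence on the data density and a
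sufficient sampling time.

\end{document}
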